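# Spliced Token Orderings Are Optimally Robust to the Blur Width in Homomorphically Encrypted Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model samples a token under homomorphic encryption, the embedding it feeds back can blend all tokens within some distance $R$ of the selected index. Rho et al. (2025) limit the damage by listing the vocabulary along a short traveling salesman path in cosine distance. This targets $R=1$, but the true width is unknown when the order is fixed. We ask how well one order can serve all widths, and settle the question up to universal constants. The shortest path can be $\Theta(R^2)$ times worse than the best order for width $R$. In contrast, for any target width $R_0$, a polynomial-time algorithm finds one order that is within $O(\max\{R/R_0,R_0/R\})$ of optimal at every width $R$. Every guarantee valid for all embedding tables is matched, up to a constant, by one of these. In particular, the best possible ratio over the widths $1,\dots,R$ is $\Theta(\sqrt R)$.

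## 1 Introduction

Homomorphic encryption lets a server run a language model on a prompt that it cannot read. The CKKS scheme (Cheon et al., 2017) offers only approximate polynomial arithmetic, so the server cannot select a row of the embedding table exactly. In the sampler of Rho et al. (2025), the selected row is contaminated by rows with nearby indices. Their remedy is to reorder the vocabulary by solving a traveling salesman problem (TSP) heuristically.

Their analysis passes through a different objective. Suppose that the contamination reaches $R$ positions to either side. Their proof first bounds the error by a multiple of the total cosine distance from the selected token to these neighbors, and only then reduces to adjacent pairs. The width $R$ depends on how many tokens fall in the transition zone of the approximate comparison, and hence on encrypted probabilities. The order, however, is fixed beforehand. *How close to optimal can one order be at all widths at once?*

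**Contributions.** We determine every achievable worst-case guarantee, with constants independent of the vocabulary size and the dimension.

- An exact TSP solution loses a factor $\Theta(R^2)$ at width $R$ (Theorem 3).
- Ratios $\alpha$ and $\beta$ at widths $s\le t$ can be guaranteed together only if $\alpha\beta=\Omega(t/s)$ (Theorem 4).
- Each single width admits a constant-factor approximation (Theorem 5).
- For every $R_0$, one order has ratio $O(\max\{R/R_0,R_0/R\})$ at every width $R$ (Theorem 7). This is our main result, and it matches Theorem 4.

### 1.1 Prior work

**Token selection and token orders.** Avitan et al. (2025) design CKKS-compatible decoding steps. Rho et al. (2025) introduce TSP reordering for encrypted sampling, and Sato (2026) builds a vocabulary tour to diversify plaintext sampling. Our subject is the objective that an order should optimize.

**Tours that pay for non-adjacent pairs.** Our objective is the path version of the multi-stripe TSP of Çela, Deineko and Woeginger (2016), who study its hardness and exactly solvable cases. Maximization variants appear in Kejriwal and Miranker (2015) and Mestre, Pupyrev and Umboh (2021). For $R=1$ and squared distances, constant factors are known (Andreae and Bandelt, 1995; de Berg et al., 2010; Mömke, 2015). Such tours give only $O(R^2)$ at width $R$. We know of no better earlier bound for this cost, even when $R$ is given.

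**One solution for many scales.** Goel and Post (2010) construct one tree that is near-optimal for all concave routing costs. We borrow their idea of retaining only the scales at which the optimum has changed by a constant factor. Their theorem yields a constant ratio at all widths for metric costs (Appendix A), but Theorem 4 rules this out for cosine distance. Our hard instances are high-dimensional versions of the topologist's comb, a familiar obstruction to parametrizing sets by curves (see Badger, Naples and Vellis, 2019).

### 1.2 Preliminaries

**Window cost.** A *table* is a set of $n\ge2$ vectors with distinct directions, called tokens, and $d$ is their cosine distance. On unit vectors $d(x,y)=\frac12\|x-y\|^2$. Our upper bounds use only that $\sqrt d$ is a metric, which gives

$$d(x_0,x_k)\le k\sum_{l=1}^k d(x_{l-1},x_l).\tag{1}$$

For an order $\pi=(x_1,\dots,x_n)$ and an integer width $R\ge1$, put

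$$F_R(\pi)=\sum_{0<j-i\le R}d(x_i,x_j),\qquad \mathrm{OPT}_R=\min_\pi F_R(\pi).$$

Thus $F_1$ is the TSP objective. The neighbor sum in the proof of Theorem 6 of Rho et al., averaged uniformly over the selected token, is $2F_R/n$. The *ratio* of $\pi$ at width $R$ is $F_R(\pi)/\mathrm{OPT}_R$. All orders tie when $R\ge n-1$.

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and set

$$e_R(\pi)=F_R(\pi)/R^2,\qquad \langle s,t\rangle=\max\{s/t,\,t/s\}.$$

**Two counting facts.** The first compares different widths, and the second counts pairs across a cut.

**Lemma 1.** *For every order and all $s\le t$, we have $F_t\le16(t/s)^3F_s$. If $t\le n$, we also have $F_s\le8(s/t)F_t$. Consequently,*

$$e_s(\pi)\le16\langle s,t\rangle\,e_t(\pi)\qquad\text{for all }1\le s,t\le n.\tag{2}$$

*Proof.* Let $k=\lceil t/s\rceil$. For $u\le t$, join positions $i$ and $i+u$ through the positions $i+\lfloor lu/k\rfloor$, $0\le l\le k$. Each step has a length $v\le s$ with $|v-u/k|<1$. A given pair of positions is therefore the $l$-th step for fewer than $2k$ values of $u$, and $l$ and $u$ determine $i$. So each pair is used at most $2k^2$ times, and (1) gives $F_t\le2k^3F_s$.

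Next let $A_i=\sum_{|l-i|\le t}d(x_i,x_l)$. Positions $i,j$ at distance at most $s$ lie in a common interval of $\min\{t+1,n\}\ge t$ positions. Averaging (1) over an intermediate point in this interval gives $d(x_i,x_j)\le\frac2t(A_i+A_j)$. Each $i$ belongs to at most $2s$ such pairs, and $\sum_iA_i=2F_t$. ∎

**Lemma 2.** *Let $R\le n$, and suppose that $A\subset\{1,\dots,n\}$ and its complement both have at least $R/2$ elements. Then $A$ separates at least $R^2/5$ pairs of positions at distance at most $R$.*

*Proof.* Consider all intervals of $L=\min\{R+1,n\}\ge\max\{R,2\}$ positions. If $A$ fills at most half of each, then each element of $A$ has at least $L/2$ partners outside $A$, giving $R^2/4$ pairs. The same holds for the complement. Otherwise, sliding the interval one position at a time, we find one with exactly $\lfloor L/2\rfloor$ elements of $A$. It contains $\lfloor L/2\rfloor\lceil L/2\rceil\ge L^2/5$ separated pairs. ∎

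## 2 A fixed token order cannot be near-optimal at every width

This section derives both lower bounds from one family of examples. For an integer $t\ge2$ and $1\le Q\le t^2$, the *comb* has $n=t^3$ tokens $(i,j)$, with *tooth* $1\le i\le t$ and *height* $1\le j\le t^2$. Its costs are

$$d\big((i,j),(i',j')\big)=(j-j')^2+Q\cdot\mathbf 1[i\ne i'].$$

These are the squared distances between the points $(j,\sqrt{Q/2}\,\mathbf e_i)$. As $\varepsilon\to0$, the cosine distance between $(\varepsilon x,1)$ and $(\varepsilon y,1)$ is $(1+o(1))\varepsilon^2\|x-y\|^2/2$. Hence tables realize the comb, up to scaling, with arbitrarily small relative error.

A *snake* traverses the teeth one at a time, alternately upward and downward. The *row order* sorts the tokens by height. For $s\le t$, these two orders give, respectively,

$$\mathrm{OPT}_s\le ns^3+ts^2Q\le2ns^3,\qquad \mathrm{OPT}_t\le nt(1+Q)\le2ntQ.\tag{3}$$

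Also, the pairs among $k>t/2$ tokens of a single tooth cost at least

$$k^2(k^2-1)/12\ \ge\ t^4/256,\tag{4}$$

because their heights are distinct integers.

### 2.1 With wide windows, the shortest path loses a quadratic factor

**Theorem 3.** *Every minimizer of $F_1$ has ratio at most $256R^2$ at width $R$. For every $R\ge2$, there is a table on which every minimizer of $F_1$ has ratio $\gtrsim R^2$.*

Solving the TSP more accurately therefore does not remove the loss.

*Proof.* We may assume $R\le n$. If $\pi$ minimizes $F_1$ and $\pi^*$ minimizes $F_R$, then (2) gives

$$e_R(\pi)\le16R\,e_1(\pi)\le16R\,e_1(\pi^*)\le256R^2e_R(\pi^*).$$

For the lower bound, take the comb with $t=R$ and $Q=2$. Every step costs at least $1$, every change of tooth costs at least $2$, and at least $t-1$ changes are needed. So the minimizers of $F_1$ are exactly the snakes. After a sufficiently small perturbation, every minimizer is still a snake. A snake splits into $n/t$ runs of $t$ tokens, each within one tooth. By (4) it has $F_t\ge nt^3/256$, while $\mathrm{OPT}_t\le4nt$ by (3). ∎

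### 2.2 Narrow and wide windows require different orders

**Theorem 4.**

*(a) Let $s\le t$ and $\alpha,\beta\ge1$. Suppose that every table has an order, possibly random, with expected ratio at most $\alpha$ at width $s$ and at most $\beta$ at width $t$. Then $\alpha\beta\gtrsim t/s$.*

*(b) Let $\lambda:\mathbb N\to[1,\infty)$. Suppose that every table has an order with ratio at most $\lambda(R)$ at each width $R$. Then there is a real $R_0\ge1$ such that $\lambda(R)\gtrsim\langle R,R_0\rangle$ for all $R$.*

Intuitively, a narrow window penalizes changing teeth, and a wide window penalizes staying on one.

*Proof.* (a) Put $Q=40st\alpha$. The claim is immediate if $t<2s$ or $Q>t^2$. Otherwise, take any order of the comb and cut it into $n/t$ runs of $t$ positions.

If one tooth fills more than half of a run, that run contributes at least $t^4/256$ to $F_t$ by (4). If none does, some union of teeth fills between a quarter and three quarters of the run. Lemma 2, applied within the run, then gives $s^2/5$ pairs at distance at most $s$ that lie on different teeth. They contribute at least $Qs^2/5$ to $F_s$. Thus every order satisfies

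$$\frac{5F_s}{Qs^2}+\frac{256F_t}{t^4}\ge\frac nt.$$

Applying the hypothesis to a table close to the comb gives expected ratios at most $2\alpha$ and $2\beta$ on the comb itself. Taking expectations and using (3), we get

$$\frac{20st\alpha}{Q}+\frac{1024Q\beta}{t^2}\ge1.$$

The first term equals $1/2$, so $\alpha\beta\gtrsim t/s$.

(b) By (a), $s\lambda(s)\lambda(t)\gtrsim t$ whenever $s\le t$. This holds trivially for $s>t$ as well. Put $R_0=\inf_s s\lambda(s)$. Then $\lambda(R)\ge R_0/R$ by definition, and taking the infimum over $s$ gives $\lambda(R)\gtrsim R/R_0$. ∎

## 3 Splicing orders to attain the optimal trade-off

We now match Theorem 4. The algorithm solves each width separately, retains a few of the solutions, and splices them together. Let $\mathcal D$ be the set of powers of two in $[1,n]$, and let $C_0\ge1$ be the universal constant of Lemma 6 below. The operation $\mathrm{Splice}(\sigma,\tau;a)$ imitates $\sigma$ at widths below $a$ and $\tau$ at widths above $a$.

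> **Algorithm 1** Token ordering tuned to a target width
>
> **Input:** a table and a real $R_0\ge1$.
>
> 1. For each $s\in\mathcal D$, compute the order $\sigma_s$ of Theorem 5, and put $h(s)=e_s(\sigma_s)$.
> 2. Let $t_0$ be the largest element of $\mathcal D$ not exceeding $R_0$, and put $\Lambda=2C_0$.
> 3. For $k=0,1,\dots$, let $t_{k+1}$ be the smallest $s>t_k$ in $\mathcal D$ with $h(s)\le h(t_k)/\Lambda$. Stop when there is none.
> 4. For $k=0,-1,\dots$, let $t_{k-1}$ be the largest $s<t_k$ in $\mathcal D$ with $h(s)\le h(t_k)/\Lambda$. Stop when there is none.
> 5. From the largest $k$ down to $0$, put $\pi_k=\mathrm{Splice}(\sigma_{t_k},\pi_{k+1};t_{k+1})$.
> 6. From the smallest $k$ up to $-1$, put $\pi_k=\mathrm{Splice}(\pi_{k-1},\sigma_{t_k};t_{k-1})$.
> 7. **Return** $\mathrm{Splice}(\pi_{-1},\pi_0;t_{-1})$.
>
> A splice with one undefined order returns the other order.

### 3.1 Ordering for a single width

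**Theorem 5.** *Given the pairwise distances and $R\le n$, one can compute in $O(n^2)$ time an order $\sigma_R$ with $F_R(\sigma_R)\lesssim\mathrm{OPT}_R$.*

The order tours clusters of at least $R/2$ tokens. The clustering follows the greedy ball selection of Mettu and Plaxton (2003), and the tour uses the traversal of Sekanina (1960).

*Proof.* Let $\pi^*$ minimize $F_R$. Balls and radii refer to the metric $\sqrt d$.

*Clusters.* Let $r(x)$ be the least radius of a closed ball about $x$ that contains at least $R/2$ tokens. At least $R$ tokens, counting $x$, lie within $R$ positions of $x$ in $\pi^*$. Fewer than $R/2$ of them are closer to $x$ than $r(x)$. Hence $\sum_xr(x)^2\le4\,\mathrm{OPT}_R/R$.

Scan the tokens by increasing $r(x)$, and make $x$ a center if no earlier center is within $2r(x)$ of it. Assign each token $x$ to a nearest center $c(x)$, so that $d(x,c(x))\le4r(x)^2$. Distinct centers $c,c'$ are more than $2\max\{r(c),r(c')\}$ apart. Thus the cluster of $c$ contains its ball of radius $r(c)$, and has at least $R/2$ tokens.

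Put $G(\pi)=\sum_{0<j-i\le R}d(c(x_i),c(x_j))$. Each token belongs to at most $2R$ pairs, so (1) gives, for every order $\pi$,

$$G(\pi)\le3F_R(\pi)+96\,\mathrm{OPT}_R,\qquad F_R(\pi)\le3G(\pi)+96\,\mathrm{OPT}_R.\tag{5}$$

*A light tree on the centers.* Let $M$ be the weight of a minimum spanning tree of the centers under $d$. Join two centers when $d\le\theta$, and let $k(\theta)$ be the number of components. Kruskal's algorithm gives $M=\int_0^\infty(k(\theta)-1)\,d\theta$.

When $k(\theta)\ge2$, apply Lemma 2 to the positions in $\pi^*$ of the tokens assigned to each component. At least $k(\theta)R^2/10$ terms of $G(\pi^*)$ then exceed $\theta$. Integrating and using (5), we obtain

$$R^2M\le10\,G(\pi^*)\lesssim\mathrm{OPT}_R.$$

*The order.* Traverse the tree depth first. List vertices of even depth on first arrival and vertices of odd depth on final departure. Consecutive listed vertices are at most three steps of the walk apart, and the walk uses each edge twice. By (1), the costs between consecutive centers sum to at most $6M$.

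Let $\sigma_R$ list the clusters in this order, each arranged arbitrarily. A pair of positions at distance at most $R$ crosses at most two cluster boundaries. Each boundary is crossed by at most $R^2$ such pairs. Hence $G(\sigma_R)\le12R^2M$, and (5) proves the bound. Every step takes $O(n^2)$ time. ∎

### 3.2 The splicing procedure

**Lemma 6.** *Given orders $\sigma,\tau$ and $a\in\mathcal D$, one can compute in polynomial time an order $\pi=\mathrm{Splice}(\sigma,\tau;a)$ such that*

$$e_s(\pi)\le C_0\big(e_{\min\{s,a\}}(\sigma)+e_{\max\{s,a\}}(\tau)\big)\qquad\text{for all }s\in\mathcal D.$$

We cut $\sigma$ into pieces and rearrange them according to $\tau$. The two ends of a piece may be far apart, which would make the new junctions expensive. We therefore fold each piece into a loop first.

*Proof.* If $2a>n$, then $a=\max\mathcal D$ and we take $\pi=\sigma$. Otherwise, cut $\sigma$ into consecutive *pieces* of between $a$ and $2a$ tokens. Cut $\tau$ into consecutive *segments* of between $2a$ and $4a$ tokens. Write $|x-y|_\sigma$ for the difference of positions in $\sigma$, and likewise for $\tau$.

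*Choosing anchors.* Call a set $Z$ of tokens *valid* if it has exactly one token in each piece and between one and four tokens in each segment. The fractional vector that gives each token the reciprocal of the size of its piece satisfies these constraints. Each token lies in one piece and one segment, so the constraint matrix is a bipartite incidence matrix and is totally unimodular. Hence some random valid set contains each token with probability at most $1/a$.

For $s\in\mathcal D$ with $s\le a$, define

$$J_s=\sum_{z\in Z}\ \sum_{|x-z|_\sigma\le2s}d(x,z),\qquad J'=\sum_{z\in Z}\ \sum_{|u-z|_\tau\le8a}d(u,z).$$

By Lemma 1, $\mathbb EJ_s\le2F_{2s}(\sigma)/a\lesssim F_s(\sigma)/a$, and similarly $\mathbb EJ'\lesssim F_a(\tau)/a$. Therefore

$$\mathbb E\Bigg[\sum_{s\in\mathcal D,\,s\le a}\frac{sJ_s}{F_s(\sigma)}+\frac{aJ'}{F_a(\tau)}\Bigg]\lesssim\sum_{s\in\mathcal D,\,s\le a}\frac sa+1\le3.$$

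The bracket is linear in the indicator of $Z$, so linear programming finds a valid set minimizing it. We call its elements *anchors*. They satisfy, simultaneously for all these $s$,

$$sJ_s\lesssim F_s(\sigma),\qquad aJ'\lesssim F_a(\tau).\tag{6}$$

*Folding.* Arrange each piece in a cycle, with its odd positions in increasing order followed by its even positions in decreasing order. Neighbors on the cycle are at most two positions apart in $\sigma$. Read the cycle starting from its anchor. Let $z_1,z_2,\dots$ be the anchors in their $\tau$-order, and let $\pi$ concatenate the folded pieces in that order.

*Widths $s\le a$.* Pairs within a piece contribute at most $F_{2s}(\sigma)$ to $F_s(\pi)$. Every other contributing pair joins one of the last $s$ tokens of a folded piece to one of the first $s$ tokens of the next. Each of these tokens is within $2s$ positions of its anchor in $\sigma$. Passing through the two anchors in (1) gives

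$$F_s(\pi)\le F_{2s}(\sigma)+6sJ_s+3s^2\sum_bd(z_b,z_{b+1}).$$

Every segment contains an anchor, so $z_b$ and $z_{b+1}$ lie in the same or adjacent segments. The segment of $z_b$ has at least $2a$ tokens, each within $8a$ positions of both anchors in $\tau$. Averaging (1) over these intermediate tokens gives

$$\sum_bd(z_b,z_{b+1})\le2J'/a\lesssim e_a(\tau).$$

By (6) and Lemma 1, $e_s(\pi)\lesssim e_s(\sigma)+e_a(\tau)$.

*Widths $s\ge a$.* Let $T(x)$ be the segment containing the anchor of the piece of $x$. Let $D(x)$ be the average of $d(x,u)$ over $u\in T(x)$. Passing through the anchor gives

$$\sum_xD(x)\le2J_a+2J'\lesssim\big(F_a(\sigma)+F_a(\tau)\big)/a.$$

For any tokens $x,y$, inequality (1) gives

$$d(x,y)\le3D(x)+3D(y)+\frac{3}{|T(x)|\,|T(y)|}\sum_{u\in T(x)}\sum_{v\in T(y)}d(u,v).$$

Each segment equals $T(x)$ for between $a$ and $8a$ tokens $x$. These groups are contiguous in $\pi$ and occur in the order of the segments. So if $x,y$ are within $s$ positions in $\pi$, all the pairs $u,v$ above satisfy $|u-v|_\tau\le4a(s/a+2)\le12s$. When we sum over $x,y$, each ordered pair $(u,v)$ receives weight at most $3(8a)^2/(2a)^2$. Hence

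$$F_s(\pi)\lesssim\frac sa\big(F_a(\sigma)+F_a(\tau)\big)+F_{12s}(\tau)\lesssim\frac saF_a(\sigma)+F_s(\tau),$$

where the last step uses both parts of Lemma 1. Dividing by $s^2$ gives $e_s(\pi)\lesssim e_a(\sigma)+e_s(\tau)$. ∎

### 3.3 Theoretical analysis of the spliced order

**Theorem 7.** *For every table and every $R_0\ge1$, Algorithm 1 runs in deterministic polynomial time and returns an order $\pi$ with*

$$F_R(\pi)\lesssim\max\Big\{\frac R{R_0},\frac{R_0}R\Big\}\,\mathrm{OPT}_R\qquad\text{for every }R\ge1.$$

Each splice loses a factor $C_0$. We splice from the outside inward, so the orders that suffer many such losses are those with geometrically small values of $h$.

*Proof.* There are $O(\log n)$ calls to Theorem 5 and Lemma 6, which gives the running time. By Theorem 5, $h(s)$ is within a constant factor of $\mathrm{OPT}_s/s^2$. Thus (2) gives, for all $s,t\in\mathcal D$,

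$$h(s)\lesssim\langle s,t\rangle h(t),\qquad e_s(\sigma_t)\lesssim\langle s,t\rangle h(t).\tag{7}$$

The choice of the $t_k$ then implies

$$\Lambda^{|k|}\le h(t_0)/h(t_k)\lesssim\langle t_k,t_0\rangle.\tag{8}$$

Define intervals in $\mathcal D$ by $I_0=[t_{-1},t_1]$, by $I_k=[t_k,t_{k+1}]$ for $k>0$, and by $I_k=[t_{k-1},t_k]$ for $k<0$. An undefined endpoint is replaced by the corresponding end of $\mathcal D$. We have

$$h(t_k)\lesssim h(u)\qquad\text{for all }u\in I_k.\tag{9}$$

Indeed, $h(u)>h(t_k)/\Lambda$ unless $u=t_{k\pm1}$. In that case, apply (7) to $u$ and its neighbor in $I_k$.

Fix $s\in\mathcal D$, and let $u_k$ be the point of $I_k$ nearest to $s$. The order $\sigma_{t_k}$ passes through at most $|k|+2$ splices. Their minima and maxima send $s$ to $u_k$. Unrolling Lemma 6 therefore gives

$$e_s(\pi)\le\sum_kC_0^{|k|+2}\,e_{u_k}(\sigma_{t_k}).\tag{10}$$

We claim that every $k$ satisfies

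$$e_{u_k}(\sigma_{t_k})\lesssim\Lambda^{-|k|}\langle s,t_0\rangle\,h(s).\tag{11}$$

Suppose first that $t_k$ lies between $t_0$ and $s$, endpoints included. Then $u_k$ lies between $t_k$ and $s$. By (7), (9) and (7) again,

$$e_{u_k}(\sigma_{t_k})\lesssim\langle u_k,t_k\rangle\,h(u_k)\lesssim\langle u_k,t_k\rangle\langle s,u_k\rangle\,h(s)=\frac{\langle s,t_0\rangle}{\langle t_k,t_0\rangle}\,h(s),$$

and (8) yields (11). In the remaining case $u_k=t_k$, so

$$e_{u_k}(\sigma_{t_k})=h(t_k)\le\Lambda^{-|k|}h(t_0)\lesssim\Lambda^{-|k|}\langle s,t_0\rangle\,h(s).$$

This proves the claim.

Since $\sum_k(C_0/\Lambda)^{|k|}\le3$, inequalities (10) and (11) give $F_s(\pi)\lesssim\langle s,t_0\rangle\mathrm{OPT}_s$ for all $s\in\mathcal D$. For a general $R\le n$, take $s\in\mathcal D$ with $s\le R<2s$. Then $F_R(\pi)\lesssim F_s(\pi)$, $\mathrm{OPT}_s\le\mathrm{OPT}_R$ and $\langle s,t_0\rangle\lesssim\langle R,R_0\rangle$. For $R>n$, every order is optimal. ∎

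**Corollary 8.** *The best ratio that a single order can guarantee on every table, at all widths $R_1\le R\le R_2$, is $\Theta(\sqrt{R_2/R_1})$.*

*Proof.* Apply Theorem 7 with $R_0=\sqrt{R_1R_2}$, and Theorem 4(a) with $s=R_1$, $t=R_2$ and $\alpha=\beta$. ∎

The blur need not be flat. If $w_1\ge\dots\ge w_R\ge0$, then $\sum_{0<j-i\le R}w_{j-i}\,d(x_i,x_j)$ is a nonnegative combination of $F_1,\dots,F_R$. One order is thus within $O(\sqrt R)$ of optimal for all such weights at once.

## 4 Conclusion

We determined how well a fixed token order can withstand an unknown blur width. The ratio of a shortest path can grow quadratically with the width. That of a spliced order grows at most linearly in the factor by which the width misses its target, and this is best possible.

These are worst-case results about the window cost, which enters an upper bound on the sampler's error. Our constants are large, the hard tables have very small cosine distances, and we have not measured text quality. Appendix B shows that the efficient guarantees cannot extend to arbitrary token frequencies unless P = NP. Natural next steps are to test spliced orders on real vocabularies and to approximate the best trade-off of each individual table.

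## Appendix A. Metric costs have no trade-off

The obstruction of Theorem 4 disappears if the cost is the angle or the chord length.

**Proposition 9.** *If $d$ itself is a metric, one order satisfies $F_R\lesssim\mathrm{OPT}_R$ for all $R$.*

*Proof.* For a rooted spanning tree $T$, let $n_e$ count the vertices below the edge $e$, and put $c_R(T)=\sum_ed(e)\min\{R,n_e\}$. The theorem of Goel and Post (2010) provides, for any root, one tree $T$ such that $c_R(T)\lesssim c_R(T')$ for every $R$ and every spanning tree $T'$ with that root.

Subtrees of $T$ are contiguous in its preorder. So each edge $e$ separates at most $2R\min\{R,n_e\}$ pairs within $R$ positions, and the preorder has $F_R\le2R\,c_R(T)$. Lemma 1 applies because $\sqrt d$ is also a metric. It therefore suffices to find one root for which $\min_{T'}c_R(T')\lesssim\mathrm{OPT}_R/R$ for all $R\in\mathcal D$.

Cut a minimizer of $F_R$ into blocks of between $R$ and $2R$ tokens. Choose a uniformly random hub in each block. Join each other token to its hub, and join consecutive hubs. With root $o$, the expected $c_R$-cost of this tree is $\lesssim\mathrm{OPT}_R/R+A_R(o)$, where $A_R(o)$ is the total distance from $o$ to the tokens of its block.

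By Lemma 1, $\sum_oA_R(o)\lesssim\mathrm{OPT}_R$. The average over $o$ of $\sum_{R\in\mathcal D}RA_R(o)/\mathrm{OPT}_R$ is thus $\lesssim\sum_{R\in\mathcal D}R/n\le2$. A root attaining at most this average works for every $R$. ∎

## Appendix B. Arbitrary token frequencies make the problem inapproximable

With token probabilities $p$, the width-one error bound of Rho et al. involves $\sum_i(p_{x_i}+p_{x_{i+1}})\,d(x_i,x_{i+1})$.

**Proposition 10.** *For every $\eta>0$, it is NP-hard to minimize this sum over orders within a factor $n^{1/2-\eta}$.*

*Proof.* We reduce from Hamiltonian path in cubic graphs (Garey and Johnson, 1979). Take such a graph on $N$ vertices and an integer $m\ge2$. For each vertex $v$ and each neighbor $w$, create the points

$$\mathbf e_v+\frac{l}{2m^4}(\mathbf e_w-\mathbf e_v),\qquad 0\le l\le m^4-m^3.$$

The points of $v$ form a star with three legs. Give the tips of the legs weight $m^{-2}$ and all other points weight $1$. Normalizing the weights does not affect ratios. We work with squared distances, which a table realizes up to scaling and a constant factor, as in Section 2.

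Suppose that the graph has a Hamiltonian path. The cube of a tree has a Hamiltonian path between any two distinct vertices (Sekanina, 1960). So we can cover each star from any tip to another in $O(m^4)$ steps, each of cost $O(m^{-8})$. Crossing between the two tips on one graph edge costs $4m^{-4}$. The total cost is $O(Nm^{-4})$.

Any other step between stars costs $\gtrsim m^{-2}$. Indeed, distinct stars are at least $1/m$ apart, and tips on different edges are at least $1/4$ apart. An order without such a step traces a walk that visits every vertex and repeats no edge. In a cubic graph, the interior vertices of such a walk are distinct. Deleting repeated end vertices then leaves a Hamiltonian path.

The gap between the two cases is therefore $\gtrsim m^2/N$, while $n\le3Nm^4$. Taking $m$ to be a sufficiently large fixed power of $N$ proves the claim. ∎
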